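# Statistical Efficiency of a Nonmonotone Line Search Method for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo method with Li–Fukushima tolerances and increasing samples is compared with exact minimization over all the sample points that it draws. At a nondegenerate minimizer of a smooth problem with nondegenerate noise, a central limit theorem is proved for a step-weighted average of the iterates. The limit covariance is the optimal one multiplied by an explicit factor. Whatever the conditioning, this factor is at most $(1+\beta)^2/(4\beta)$, where $\beta$ is the backtracking parameter. The theorem requires $\beta\ge4/5$, an Armijo constant at most $1/10$, sample sizes $\lceil i^\gamma\rceil$ with $\gamma>3$, and slightly randomized summable tolerances from a specified range. A discrete set of values of the largest Hessian eigenvalue is excluded. With the monotone rule, on a two-dimensional Gaussian problem, the same average and the usual ones lose a factor at least proportional to the condition number.

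## 1. Introduction

We study the problem

$$\min_{x\in R^p} f(x),\qquad f(x)=E(g(x,\omega)),\tag{1}$$

in which $f$ is accessible only through sampling. At iteration $i$, a fresh sample of size $n(i)$ gives the approximation

$$G_i(x)=\frac1{n(i)}\sum_{j=1}^{n(i)}g(x,\omega_{i,j}).\tag{2}$$

Wardi [16] proposed to make one Armijo step on each $G_i$. Krejić and Lončar [6] added the summable tolerances $\epsilon_i$ of Li and Fukushima [8]. Their step along a direction $-h_i\approx-\nabla G_i(x_i)$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi_i(t):=G_i(x_i-th_i)-G_i(x_i)+\alpha t\|h_i\|^2\le\epsilon_i.\tag{3}$$

Both methods converge with zero upper density. The experiments in [6] favour the nonmonotone rule, but the convergence theorems do not distinguish between the two.

We ask how well each rule uses its samples. After $N$ iterations, $S_N=n(1)+\dots+n(N)$ points have been drawn. Let $H$ be the Hessian of $f$ at a minimizer $x^*$, and let $\Sigma$ be the covariance of $\nabla g(x^*,\omega)$. Exact minimization of the average over all $S_N$ points gives the asymptotic covariance $H^{-1}\Sigma H^{-1}/S_N$, which is optimal in the local minimax sense [2]. A method whose covariance is $\rho$ times larger needs $\rho$ times as many points for the same accuracy.

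With suitable predetermined steps, averaging the iterates gives $\rho=1$, as shown by Ruppert [13] and by Polyak and Juditsky [12]. Limit theorems are also known for increasing samples with constant steps [7], and for random steps confined to a shrinking interval around a predetermined sequence [9]. The analyses of stochastic line searches in [10, 14, 15] give convergence and complexity bounds. We know of no limit law for a method that backtracks on the sample that defines its direction. Such steps need not settle, and they are correlated with the noise that they multiply.

This paper contains two results. First, suppose that the tolerances are large compared with $1/n(i)$, as specified in Assumption A3 below, and that $\alpha\le1/10$ and $\beta\ge4/5$. Apart from a discrete set of values of $\|H\|$, a weighted average of the iterates is then asymptotically normal at a nondegenerate minimizer, with an explicit factor $\rho\le(1+\beta)^2/(4\beta)$. For $\beta=0.9$ the loss is below $0.3\%$. Neither the method nor the average uses $H$, $\Sigma$ or a Lipschitz constant. Second, if $n(i)\epsilon_i\to0$, and in particular for the monotone rule, averaging can lose a factor proportional to the condition number. This happens already in the estimation of a bivariate normal mean.

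The reason is that a large tolerance sustains a small oscillation along the leading eigenspace of $H$. The oscillation makes the individual iterates less accurate. However, it takes control of the line search away from the noise and leaves only two neighbouring step sizes in use. Under the monotone rule, the noise occasionally admits a very long step, and a few samples then dominate the average.

Alignment with the leading eigenvector is known for normalized gradient descent [1], and the link between nonmonotone line searches and steps near the stability limit is studied in [4]. Our proofs borrow summation by parts from [12], and the idea of escaping an unstable state through noise from [11].

## 2. Preliminaries

All sample points are independent copies of $\omega$, and the starting point is deterministic. By $\mathcal F_i$ we denote the $\sigma$-algebra of everything that precedes iteration $i$. All random draws of iterations $i,i+1,\dots$ are independent of $\mathcal F_i$. We fix $x^*\in R^p$ and make the following local assumptions.

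**Assumption A1.** *We have $g(\cdot,\omega)\in C^2(R^p)$. On a ball around $x^*$, the quantities $|g|$, $\|\nabla g\|$, $\|\nabla^2g\|$ and the Lipschitz constant of $\nabla^2g$ are bounded by a random variable $K(\omega)$ with finite moments of all orders.*

**Assumption A2.** *We have $\nabla f(x^*)=0$, and the matrices $H=\nabla^2f(x^*)$ and $\Sigma=\operatorname{Cov}\nabla g(x^*,\omega)$ are positive definite.*

The largest eigenvalue of $H$ is denoted by $\lambda$. Let $\mathcal E$ be the event that $x^*$ is an accumulation point of the iterates. For example, under the hypotheses of [6, Theorem 3.2], we have $P(\mathcal E)=1$ if the iterates are bounded and $x^*$ is the only stationary point.

Two classical results will be needed. The first is the stable form of the martingale central limit theorem, combined with the Cramér–Wold device.

**Theorem 2.1.** [5, Theorem 3.2 and Corollary 3.1] *Let $\Delta_i$ be martingale differences in $R^p$, and let $S_N\to\infty$ be deterministic. Suppose that the sum of the first $N$ conditional covariance matrices, divided by $S_N$, tends in probability to a constant matrix $W$. Suppose also that $S_N^{-2}\sum_{i\le N}E\|\Delta_i\|^4\to0$. Then $S_N^{-1/2}\sum_{i\le N}\Delta_i$ converges in distribution to $\mathcal N(0,W)$, conditionally on any event of positive probability.*

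**Lemma 2.2.** [3] *Suppose that at least $m\ge1$ of the real numbers $A_1,\dots,A_k$ have modulus at least $A>0$. Then the sum $\sum_j\pm A_j$, with independent fair signs, belongs to any given open interval of length $2A$ with probability at most $m^{-1/2}$.*

## 3. The Averaged Nonmonotone Line Search Method

The iteration is that of [6].

**Algorithm 3.1.** *Input:* $x_1\in R^p$, $\{n(i)\}$, $\{\epsilon_i\}$, $\alpha,\beta\in(0,1)$. For $i=1,2,\dots$ perform the following steps.

*Step 1.* Form $G_i$ from a new sample and select a direction $h_i$.

*Step 2.* Let $t_i$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ that satisfies (3).

*Step 3.* Put $x_{i+1}=x_i-t_ih_i$.

**Assumption A3.** *We have $n(i)=\lceil i^\gamma\rceil$ and $\epsilon_i=u_i\,i^{-\sigma}$, where*

$$\gamma>3,\qquad \max\Big\{\frac{\gamma+1}2,\ \gamma-3\Big\}<\sigma<\gamma-1.\tag{4}$$

*The $u_i$ are uniform on $[1,1/\beta]$, independent of each other and of the samples. With probability 1, $\|h_i-\nabla G_i(x_i)\|\le\epsilon_i$ for all large $i$.*

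One admissible choice is $\gamma=4$, $\sigma=11/4$. The tolerances are summable, and every sequence of directions allowed in [6] is allowed here.

With $\tau_i=t_1+\dots+t_i$ and $\tau_0=0$, define

$$\bar x_N=\frac{\sum_{i=1}^Nt_ik(\tau_i)\,x_i}{\sum_{i=1}^Nt_ik(\tau_i)},\qquad k(\tau)=\tau^\gamma\Big(1-(\tau/\tau_N)^{\ln N}\Big).\tag{5}$$

The factor $\tau_i^\gamma$ is asymptotically proportional to the sample size. The other two factors cancel the oscillation of the iterates.

**Theorem 3.2.** *Assume that A1–A3 hold, $P(\mathcal E)>0$, $\alpha\le1/10$, $\beta\ge4/5$, and $\beta^j\lambda\ne2$ for all integers $j\ge0$. If $\lambda<2$, put $q=1$. Otherwise, let $s$ be the unique number of the form $\beta^j\lambda$ in $(2,2/\beta)$, and define $q\in(0,1)$ by*

$$q\ln(s-1)+(1-q)\ln(\beta s-1)=0.\tag{6}$$

*Then, conditionally on $\mathcal E$,*

$$\sqrt{S_N}\,(\bar x_N-x^*)\ \to\ \mathcal N\big(0,\ \rho\,H^{-1}\Sigma H^{-1}\big)\quad\text{in distribution},\tag{7}$$

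*where*

$$1\le\rho=\frac{q+(1-q)\beta^2}{(q+(1-q)\beta)^2}\le\frac{(1+\beta)^2}{4\beta}.\tag{8}$$

*The upper bound is attained for suitable $\lambda$.*

We prepare the proof with two lemmas and a description of the step sizes. Fix $\eta>0$ with $4\eta<\gamma-\sigma-1$. By (4), $\eta<1/2$. Put

$$c=2(1-\alpha),\qquad e_i=x_i-x^*,\qquad \xi_i=\nabla G_i(x^*),$$

$$a_i=i^{-\sigma/2},\qquad b_i=i^{\eta-\gamma/2},\qquad \delta_i=i^{(\sigma-\gamma)/2}.$$

Then $a_i^2\le i^{-\gamma/2}\le b_i$ and $b_i/a_i=i^\eta\delta_i\to0$.

Let $t_{\min}$ be the largest trial step with $t\lambda<c$, and let $\mathcal T$ be the finite set of trial steps in $[t_{\min},1]$. The noise-free quadratic model of $\Psi_i(t)$ is $Q_t(e_i)$, where

$$Q_t(e)=\tfrac t2\,(He)^T(tH-cI)He.$$

In this section, constants are deterministic and may depend on the problem. The index from which an estimate holds may be random.

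**Lemma 3.3.** *Assume that A1–A3 hold. With probability 1 on $\mathcal E$, for all large $i$ we have $\|e_i\|\le Ca_i$, $t_i\in\mathcal T$, and*

$$e_{i+1}=(I-t_iH)e_i-t_i(\xi_i+r_i),\qquad\|\xi_i\|\le b_i,\quad\|r_i\|\le Ca_i^2,\tag{9}$$

$$|\Psi_i(t)-Q_t(e_i)|\le Ca_ib_i,\qquad t\in\mathcal T.\tag{10}$$

*Proof.* By the Marcinkiewicz–Zygmund inequality, $E\|\xi_i\|^m=O(n(i)^{-m/2})$ for every $m\ge2$. The same holds for $\nabla^2G_i(x^*)-H$ and for the centred sample mean of $K$. By the Borel–Cantelli lemma, all three are eventually bounded in norm by $b_i$.

For large $i$ and small $\|e_i\|$, Taylor's formula therefore gives

$$h_i=He_i+\xi_i+r_i,\qquad\|r_i\|\le C\big(a_i^2+b_i\|e_i\|+\|e_i\|^2\big),\tag{11}$$

$$\Psi_i(t)=\tfrac t2h_i^T(tH-cI)h_i+O\big(a_i^2\|h_i\|+(b_i+\|e_i\|)\|h_i\|^2\big),\qquad 0<t\le1.\tag{12}$$

The matrix $t_{\min}H-cI$ is negative definite. Hence $\Psi_i(t_{\min})\le Ca_i^2\|h_i\|\le\epsilon_i$, and $t_i\in\mathcal T$.

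For $\phi(e)=e^THe/2$ we have the identity

$$\phi(e_{i+1})-\phi(e_i)=\tfrac{t_i}2h_i^T(t_iH-cI)h_i-\alpha t_i\|h_i\|^2+t_ih_i^T(h_i-He_i).$$

By (3), (11) and (12), the right-hand side is at most $Ca_i^2+C\|e_i\|^4-\alpha t_{\min}\|h_i\|^2/4$. Also, $\|h_i\|^2\ge\|He_i\|^2/2-C(a_i^2+\|e_i\|^4)$. Thus there is $\theta<1$ such that

$$\phi(e_{i+1})\le\theta\phi(e_i)+Ca_i^2$$

whenever $i$ is large and $e_i$ lies in a fixed small sublevel set of $\phi$.

On $\mathcal E$ this set is visited at arbitrarily late times, and after a sufficiently late visit it is never left. Since $a_{i+1}/a_i\to1$, we obtain $\|e_i\|\le Ca_i$. Substitution into (11) and (12) gives (9) and (10). □

**Lemma 3.4.** *Let $\alpha\le1/10$, $\beta\ge4/5$ and $2<s<2/\beta$. Then*

$$(\beta r-1)^2(s/\beta-c)>r-c\quad\text{for } c\le r\le s,\tag{13}$$

$$2\alpha(s-1)^2<s-c.\tag{14}$$

*Proof.* For $r\in[2,s]$, write $\beta r=2-\theta d$, where $d=2(1-\beta)$ and $\theta\in[0,1]$. Expansion gives

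$$(\beta r-1)^2\Big(\frac r\beta-c\Big)-(r-c)=\beta rd\left[\frac{(\beta r-1)^2}{2\beta^2}-\theta(1-\theta)\frac d\beta-2\alpha\theta\right].$$

The bracket is at least $9/32-\theta(1-\theta)/2-\theta/5\ge9/32-49/200>0$. This proves (13) on $[2,s]$.

On $[c,2]$, the derivative of $(r-c)/(\beta r-1)^2$ has the sign of $2\beta c-1-\beta r\ge2\beta(c-1)-1>0$. So the case $r=2$ implies the remaining cases.

Finally, $2\alpha(s-1)^2=2\alpha+2\alpha s(s-2)<2\alpha+s-2=s-c$. □

**Proposition 3.5.** *Under the hypotheses of Theorem 3.2, the following holds with probability 1 on $\mathcal E$. If $\lambda<2$, then $t_i=1$ for all large $i$. If $\lambda>2$, then for all large $i$ the step $t_i$ equals either $t_+=s/\lambda$ or $t_-=\beta t_+$, and $\|e_i\|/a_i$ lies between two positive constants. In that case the set $\{i:t_i=t_+\}$ has density $q$.*

*Proof.* If $\lambda<2$, then $\|I-tH\|<1$ for all $t\in\mathcal T$. Thus (9) gives $\|e_i\|=O(b_i)=o(a_i)$, and (10) shows that the unit step is eventually accepted.

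Let $\lambda>2$. Put $y_i=He_i/a_i$ and $X_i=1+i^{\gamma/2}\|\xi_i\|$. The vectors $y_i$ are bounded, $\delta_iX_i\to0$, and

$$y_{i+1}=\frac{a_i}{a_{i+1}}(I-t_iH)y_i+O(\delta_iX_i),\qquad \frac{\Psi_i(t)}{a_i^2}=\frac t2F_i(t)+o(1),\tag{15}$$

where $F_i(t)=y_i^T(tH-cI)y_i$.

Put $t'=t_+/\beta$. Call an eigenvalue $\mu$ of $H$ *low* if $t'\mu<c$, and *middle* if $t'\mu\ge c$ and $\mu<\lambda$. Let $z_i$ be the norm of the projection of $y_i$ on the eigenspace of $\lambda$. Let $v_i$ be the norm of its projection on the sum of the middle eigenspaces.

The multiplier $m_i=t_i\lambda-1$ satisfies $m_i\ge\beta c-1\ge0.44$. Moreover, $m_i\ge s-1>1$ if $t_i\ge t_+$, and $m_i\le\beta s-1<1$ otherwise.

*Part 1. We show that $v_i\to0$ and that $z_i$ is eventually bounded below by a positive constant.*

A middle eigenvalue satisfies $\mu>\beta^2c\lambda/2\ge0.576\lambda$. Hence $t(\lambda+\mu)\ge1.44\cdot1.576>2$ for $t\in\mathcal T$, and so $|1-t\mu|<t\lambda-1$. There are finitely many pairs $(t,\mu)$. Thus, for some $\theta\in(0,1)$,

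$$z_{i+1}\ge m_iz_i-C\delta_iX_i,\qquad v_{i+1}\le\theta m_iv_i+o(1).$$

If $m_i<1$, then $t_+$ was rejected. Low eigenvalues make a nonpositive contribution to $F_i(t_+)$, so in this case $z_i+v_i\ge c_0$ for a constant $c_0>0$.

Choose $\theta_1<1$ larger than both $\theta$ and $1/(s-1)$. Put $L=5/(\theta_1-\theta)$ and $c_1=c_0/(5(L+2))$. Fix $\nu\in(0,c_0/(2L))$ and consider

$$R_i=\frac{z_i}{v_i+\nu}.$$

Let $i$ be large. If $m_i>1$ or $v_i\ge L\nu$, then $v_{i+1}+\nu\le\theta_1m_i(v_i+\nu)$. In the remaining case $z_i\ge c_0/2$, which gives $z_{i+1}\ge c_0/5$, while $v_{i+1}+\nu\le(L+2)\nu$. Therefore

$$R_{i+1}\ge\min\Big\{\frac{R_i}{\theta_1}-\frac{C_1}\nu\delta_iX_i,\ \frac{c_1}\nu\Big\}.\tag{16}$$

Suppose that, for some sufficiently large $i$,

$$R_{i+1}\ge\frac{2C_1}\nu\,\delta_i\sum_{j\ge1}\theta_1^jX_{i+j}.\tag{17}$$

Since $\delta_i$ decreases, (16) gives $R_{i+1+l}\ge\theta_1^{-l}R_{i+1}/2$ until the level $c_1/\nu$ is reached. From then on the sequence stays at or above this level, because $\delta_iX_i\to0$. It follows that $z_j\ge c_1$ and $v_j\le C\nu$ for all large $j$. Letting $\nu\to0$ along a sequence proves the claim. So it remains to show that (17) holds infinitely often.

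Choose $M_0$ such that every event $B_i=\{\sum_{j\ge1}\theta_1^jX_{i+j}\le M_0\}$ has probability at least $1/2$. This is possible because $EX_i$ is bounded. The event $B_i$ is independent of $\mathcal F_{i+1}$.

Let $w$ be a unit eigenvector for $\lambda$. For $M>0$, let $A_i\in\mathcal F_{i+1}$ be the event

$$|(1-t\lambda)w^Te_i-t\,w^T\xi_i|\ge Mi^{-\gamma/2}\quad\text{for all }t\in\mathcal T.$$

It requires $i^{\gamma/2}w^T\xi_i$ to avoid $|\mathcal T|$ intervals of bounded length, whose positions are $\mathcal F_i$-measurable. This variable is independent of $\mathcal F_i$, and its distribution function converges uniformly to that of a nondegenerate normal law. Hence $P(A_i\cap B_i\mid\mathcal F_i)$ is bounded below by a positive constant for large $i$.

Lévy's zero–one law, applied to $\bigcup_{i\ge j}(A_i\cap B_i)$ for each $j$, shows that $A_i\cap B_i$ occurs infinitely often with probability 1. On $A_i$, relation (9) gives $R_{i+1}\ge(M-C)\delta_i/C$. For sufficiently large $M$, the event $A_i\cap B_i$ thus implies (17).

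*Part 2. We show that $t_i\le t_+$ for all large $i$.*

By Part 1,

$$F_i(t)=(t\lambda-c)z_i^2-\sum_{\mu\text{ low}}(c-t\mu)\|y_{i,\mu}\|^2+o(1),$$

where $y_{i,\mu}$ is the projection of $y_i$ on the eigenspace of $\mu$. A step $t_i\le t_+$ does not increase the low components, up to $o(1)$.

Suppose that $t_i<t_+$. Then $t=t_i/\beta$ was rejected, so $tF_i(t)/2\ge1-o(1)$. Also, $r=t\lambda$ lies in $[c,s]$. By (13) and the lower bound on $z_i$, we have $F_{i+1}(t')\ge F_i(t)+d_1$ for a constant $d_1>0$. Since $t'/t\ge1/\beta$, there is a constant $d_2>0$ with

$$\frac{t'}2F_{i+1}(t')\ge\frac1\beta+d_2.\tag{18}$$

The function $F_{i+1}$ is nondecreasing and $u_{i+1}\le1/\beta$. Thus (18) excludes every step $t\ge t'$ at iteration $i+1$.

If $t_{i+1}<t_+$, the same argument gives (18) at the next index. If $t_{i+1}=t_+$, then (18) is preserved, because the leading component grows by the factor $s-1>1$. So (18) persists after any sufficiently late step shorter than $t_+$. Such steps occur infinitely often, since otherwise $z_i$ would grow geometrically.

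*Part 3. We show that $t_i\ge t_-$ for all large $i$, and find the density.*

By Part 2, the low components contract at every late iteration, so they tend to zero. With $\psi(t)=t(t\lambda-c)/2$, the test (3) becomes

$$\psi(t)z_i^2\le u_i+o(1).$$

The step $t_+$ occurs infinitely often, since otherwise $z_i\to0$. When $t_i=t_+$, we have $\psi(t_+)z_i^2\le1/\beta+o(1)$. As $\beta s-c<2\alpha$, this gives

$$\max\{\psi(t_-),0\}\,z_{i+1}^2\le\frac{2\alpha(s-1)^2}{s-c}+o(1).$$

By (14), the right-hand side stays below a constant smaller than 1. Hence $t_-$ passes the test at iteration $i+1$. A late step $t_-$ decreases $z_i$, so it preserves this bound. Thus only $t_-$ and $t_+$ occur from some index on.

Finally, $\ln z_{i+1}-\ln z_i=\ln m_i+o(1)$, and $\ln z_i$ is eventually bounded. The Cesàro means of $\ln m_i$, taken from a late index, therefore tend to zero. This shows that the density of $\{i:t_i=t_+\}$ exists and solves (6). □

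*Proof of Theorem 3.2.* We work conditionally on $\mathcal E$, but all moment bounds are taken under the original probability. Recall that $S_N\sim N^{\gamma+1}/(\gamma+1)$. Call a term *negligible* if its ratio to $N^{(\gamma+1)/2}$ tends to zero in probability.

By Proposition 3.5, the Cesàro means of $t_i$ and $t_i^2$ have deterministic limits $T_1>0$ and $T_2$, and $T_2/T_1^2=\rho$. Put $\ell=\ln N$ and $k_i=k(\tau_i)$. On $[0,\tau_N]$ we have

$$|k'(\tau)|\le C\ell\tau^{\gamma-1},\qquad |k''(\tau)|\le C\ell^2\tau^{\gamma-2}.$$

Since $\tau_i\le i$ and $\tau_N\sim T_1N$,

$$\sum_{i\le N}t_ik_i=\int_0^{\tau_N}k(\tau)\,d\tau+O(\ell N^\gamma)\sim T_1^{\gamma+1}S_N.\tag{19}$$

Define $r_i$ for all $i$ by the equality in (9). As $k_0=k_N=0$, summation by parts gives

$$H\sum_{i\le N}t_ik_ie_i=\sum_{i\le N}(k_i-k_{i-1})e_i-\sum_{i\le N}k_it_ir_i-\sum_{i\le N}k_it_i\xi_i.\tag{20}$$

The sum containing $r_i$ is $O(N^{\gamma-\sigma+1})$. It is negligible because $\sigma>(\gamma+1)/2$.

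*The oscillation.* We have $k_i-k_{i-1}=k'(\tau_i)t_i+O(\ell^2i^{\gamma-2})$. Using (9) a second time,

$$\sum_{i\le N}(k_i-k_{i-1})e_i=H^{-1}\sum_{i\le N}k'(\tau_i)\big[e_i-e_{i+1}-t_i(\xi_i+r_i)\big]+O(\ell^2N^{\gamma-1-\sigma/2}).$$

Another summation by parts bounds the contribution of $e_i-e_{i+1}$ by $O(\ell^2N^{\gamma-1-\sigma/2})$. The contribution of $\xi_i+r_i$ is $O(\ell N^{\gamma/2+\eta})$. These terms are negligible because $\sigma>\gamma-3$ and $\eta<1/2$.

*The dependence of the step on the current sample.* Let $t_i^0$ be the largest $t\in\mathcal T$ with $Q_t(e_i)\le\epsilon_i$. It exists because $Q_{t_{\min}}\le0$, and it is determined by $\mathcal F_i$ and $u_i$. By (10), for large $i$ the relation $t_i\ne t_i^0$ implies the event

$$D_i=\big\{\,|u_i-Q_t(e_i)/a_i^2|\le Ci^\eta\delta_i\ \text{ for some }t\in\mathcal T\,\big\}.$$

The variable $u_i$ has a bounded density and is independent of $e_i$. Hence $P(D_i)\le Ci^\eta\delta_i$. This is the only use of the randomization of the tolerances.

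By the choice of $\eta$,

$$E\sum_{i\le N}i^\gamma b_i1_{D_i}=O(N^{1+\sigma/2+2\eta})=o(N^{(\gamma+1)/2}).$$

So $t_i$ can be replaced by $t_i^0$ in the last sum of (20), with a negligible error. Also, $\sum_iP(D_i)/i<\infty$. By Kronecker's lemma, the set $\{i:t_i\ne t_i^0\}$ has zero upper density with probability 1 on $\mathcal E$.

*The martingale.* Put $\pi_i=\tau_{i-1}^\gamma t_i^0\le i^\gamma$ and $M_j=\sum_{i\le j}\pi_i\xi_i$. This is a martingale, since $\xi_i$ is centred and independent of $(\mathcal F_i,u_i)$.

Replacing the factor $\tau_i^\gamma$ in $k_i$ by $\tau_{i-1}^\gamma$ costs $O(N^{\gamma/2+\eta})$. Thus, up to negligible terms, the last sum in (20) equals

$$M_N-\sum_{i\le N}(\tau_i/\tau_N)^\ell(M_i-M_{i-1}).$$

Fix $\theta\in(0,1)$ and put $J=\lfloor\theta N\rfloor$. The factors $(\tau_i/\tau_N)^\ell$ increase to 1. By Abel summation, the norm of the subtracted sum is at most

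$$2(\tau_J/\tau_N)^\ell\max_{j\le N}\|M_j\|+\max_{J\le j\le N}\|M_N-M_j\|.$$

Here $(\tau_J/\tau_N)^\ell\to0$. By Doob's inequality, for large $N$ the two maxima have second moments at most $CS_N$ and $C(1-\theta)S_N$, respectively. Letting $\theta\to1$ shows that the subtracted sum is negligible.

The conditional covariances of the increments of $M_N$ add up to $S_NV_N\Sigma$, where

$$V_N=\frac1{S_N}\sum_{i\le N}\frac{\pi_i^2}{n(i)}\ \to\ V:=T_1^{2\gamma}T_2\quad\text{with probability 1 on }\mathcal E.$$

Theorem 2.1 requires this limit on the whole probability space. By Egorov's theorem, there is a deterministic sequence $\theta_N\to0$ such that $|V_N-V|\le\theta_N$ for all $N$ on $\mathcal E$, apart from a subset of arbitrarily small probability. From the first index at which this inequality fails, replace $\pi_i$ by $\sqrt V\,n(i)$.

The modified coefficients are predictable and $O(i^\gamma)$, and their normalized variance tends to $V$ everywhere. The fourth moments of the modified increments add up to $O(N^{2\gamma+1})=o(S_N^2)$. So Theorem 2.1 applies to the modified martingale. As the exceptional subset is arbitrarily small,

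$$M_N/\sqrt{S_N}\to\mathcal N(0,V\Sigma)\quad\text{conditionally on }\mathcal E.$$

Together with (19) and (20), this proves (7) with $\rho=V/T_1^{2\gamma+2}=T_2/T_1^2$.

*The bounds on $\rho$.* The lower bound in (8) is Jensen's inequality, and the upper bound is a case of the Kantorovich inequality. Explicitly, with $m=q+(1-q)\beta$,

$$\rho=\frac{1+\beta}m-\frac\beta{m^2}\le\frac{(1+\beta)^2}{4\beta},$$

with equality for $q=\beta/(1+\beta)$. This value occurs, because $q$ takes all values in $(0,1)$ as $s$ ranges over $(2,2/\beta)$. □

## 4. Comparison with the Monotone Line Search

We compare the two rules on the maximum likelihood estimation of a normal mean. For $\lambda\ge2$, let

$$g(x,\omega)=\tfrac12(x-\omega)^TH(x-\omega),\qquad H=\operatorname{diag}(\lambda,1),\qquad\omega\sim\mathcal N(0,H^{-1}),\tag{21}$$

and take $h_i=\nabla G_i(x_i)$. Assumptions A1–A2 hold with $x^*=0$ and $\Sigma=H$. The condition number is $\lambda$, and the optimal variance for the second coordinate is $1/S_N$.

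Every step $t\le c/\lambda$ passes the test, so $t_i\ge\beta/\lambda$ when $\alpha\le1/10$. If $\bar\omega_i$ is the sample mean, then (3) gives

$$\|H^{1/2}(x_{i+1}-\bar\omega_i)\|^2\le(1-2\alpha\beta/\lambda)\|H^{1/2}(x_i-\bar\omega_i)\|^2+2\epsilon_i.$$

Hence $x_i\to0$ with probability 1 under A3. Under the remaining hypotheses of Theorem 3.2, the second coordinate of $\sqrt{S_N}\,\bar x_N$ has limit variance at most $81/80$. With small tolerances, it is of order at least $\sqrt\lambda$.

**Theorem 4.1.** *Let $\alpha\le1/10$, $\beta\in(0,1)$, and $n(i)=\lceil i^\gamma\rceil$ with $\gamma>0$. Apply Algorithm 3.1 to (21), with $h_i=\nabla G_i(x_i)$ and deterministic tolerances $\epsilon_i\ge0$ such that $n(i)\epsilon_i\to0$.*

*For every $\nu>0$ there are $c_*>0$ and $\lambda_0$, depending only on $\alpha,\beta,\gamma,\nu$, with the following property. Let $\lambda\ge\lambda_0$ and $b>0$. For each $N$, let $w_1,\dots,w_N$ be nonnegative weights with sum 1 that are functions of $t_1,\dots,t_N$. Then*

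$$\limsup_{N\to\infty}P\left(\Big|\sum_{i\le N}w_ix_i^{(2)}\Big|\le c_*b\sqrt{\frac\lambda{S_N}},\ \ \min_{N/2\le i\le3N/4}w_i\ge\frac bN\right)\le\nu.\tag{22}$$

*In particular, take the weights in (5), or weights proportional to $1$, $n(i)$, $t_i$ or $t_in(i)$. Then, for a constant $c_{**}>0$ independent of $\lambda$,*

$$\liminf_{N\to\infty}P\Big(\sqrt{S_N}\,\Big|\sum_{i\le N}w_ix_i^{(2)}\Big|\ge c_{**}\sqrt\lambda\Big)\ge1-2\nu.\tag{23}$$

*Proof.* In this proof, constants do not depend on $\lambda$. Estimates hold from a deterministic index on, which may depend on $\lambda$.

Put $y_i=\sqrt{\lambda n(i)}\,x_i^{(1)}$ and $z_i=\sqrt{n(i)}\,x_i^{(2)}$. Let $\zeta_i$ and $\chi_i$ be the coordinates of $\bar\omega_i$, scaled in the same way. They are independent standard normal variables. With $d_i=y_i-\zeta_i$, $d_i'=z_i-\chi_i$ and $\kappa_i=\sqrt{n(i+1)/n(i)}\to1$, the iteration is

$$y_{i+1}=\kappa_i(y_i-t_i\lambda d_i),\qquad z_{i+1}=\kappa_i\big((1-t_i)z_i+t_i\chi_i\big).\tag{24}$$

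The test (3) becomes

$$t\lambda(t\lambda-c)\,d_i^2\le t(c-t)\,d_i'^{\,2}+2n(i)\epsilon_i.\tag{25}$$

*Moment bounds.* For large $i$, acceptance of a step $t\ge4/\lambda$ implies $|d_i|\le2(1+|d_i'|)/(\lambda\sqrt t)$. The density of $\zeta_i$ is bounded. Summing over the geometric sequence of trial steps gives

$$E(t_i\mid\mathcal F_i,\chi_i)\le C(1+|z_i|+|\chi_i|)/\lambda.\tag{26}$$

By convexity, $z_{i+1}^2\le\kappa_i^2((1-t_i)z_i^2+t_i\chi_i^2)$. From (26) and $t_i\ge\beta/\lambda$ we get

$$E(z_{i+1}^2\mid\mathcal F_i)\le\Big(1-\frac\beta{2\lambda}\Big)z_i^2+\frac C\lambda.$$

Next, (25) implies $(1-t_i\lambda)^2d_i^2\le(1-2\alpha\beta)d_i^2+d_i'^{\,2}+1$. Hence, for a constant $\theta<1$,

$$|y_{i+1}|\le\theta|y_i|+C(1+|z_i|+|\zeta_i|+|\chi_i|).\tag{27}$$

These estimates give

$$\limsup_{i\to\infty}E(|y_i|+|z_i|)\le C,\qquad\limsup_{N\to\infty}E\tau_N/N\le C/\lambda.\tag{28}$$

*A sign symmetry.* Call $i$ a *renewal* if

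$$\lambda^2d_i^2\le\tfrac12(|z_i|-|\chi_i|)^2.$$

At a renewal, (25) holds with $t=1$, whatever the signs of $z_i$ and $\chi_i$. Thus $t_i=1$ and $z_{i+1}=\kappa_i\chi_i$.

For consecutive renewals $j<j'\le N$, call the integer interval $(j,j']$ an *excursion*. Change the signs of $\chi_j,\dots,\chi_{j'-1}$. By (24) and (25), this changes the sign of $z_i$ on that excursion. It leaves the other $z_i$, all $y_i$, all steps and all renewals unchanged.

On each event that specifies the renewals up to $N$, this map is a coordinate reflection of the event onto itself. It therefore preserves the Gaussian measure. Consequently, multiplying the $z_i$ on each excursion by an independent fair sign does not change the joint law of the iterates and the steps up to $N$.

*Long excursions.* Fix $M$, and condition on a state with $|y_i|,|z_i|\le M$. For $j\ge i$, let $A_j\in\mathcal F_j$ be the event that $[i,j)$ contains no renewal and $\sum_{l=i}^{j-1}|z_{l+1}-z_l|\le1$.

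On $A_l$, by (24) and (26), both the conditional probability of a renewal at $l$ and $E(|z_{l+1}-z_l|\mid\mathcal F_l)$ are at most $C_M/\lambda$. Markov's inequality gives $P(A_j)\ge1-2C_M(j-i)/\lambda$. By (27), $E(|y_j|1_{A_j})$ is bounded by a constant depending on $M$. So there are constants $a,M_1>0$ such that

$$P(A_j,\ |y_j|\le M_1)\ge1/2\quad\text{for }0\le j-i\le2a\lambda.$$

Given this event, the three conditions

$$|d_j|\le\frac1{2\lambda},\qquad\chi_j\in[2,5],\qquad\big|\chi_j-|z_j|\big|\ge1$$

hold together with probability at least $c_M/\lambda$, where $c_M>0$. They make $j$ a renewal, with $z_{j+1}\in[2,6]$ and $|y_{j+1}|\le M_1+1$. The resulting events are disjoint for different $j$.

Thus, for any positive integer $L\le a\lambda$, the following three statements hold together with probability at least $c_ML/(2\lambda)$:

- the first renewal $j\ge i$ lies in $[i+L,i+2L)$;
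- $|z_l-z_i|\le1$ for $i\le l\le j$;
- $z_{j+1}\in[2,6]$ and $|y_{j+1}|\le M_1+1$.

Apply this a second time from $j+1$, with $\max\{M_1+1,6\}$ in place of $M$. Take the smaller of the two constants $a$, put $L=\lfloor a\lambda\rfloor$, and assume $\lambda\ge2/a$.

Call an excursion *long* if it has at least $L$ elements and, on it, $z_l$ has a constant sign and $|z_l|\ge1$. We have shown that a block of $4L$ iterations starting with $|y_i|,|z_i|\le M$ contains a long excursion, with both of its renewals, with conditional probability at least a constant $c_2>0$.

Divide $[N/2,3N/4]$ into such blocks, discarding the remainder. By (28) and Markov's inequality, at least half of them start with $|y_i|,|z_i|\le M$, with probability at least $1-C/M$. Fix $M$ so that $C/M\le\nu/2$. The number of successful blocks differs from the sum of their conditional success probabilities by a martingale with variance at most $N$. Therefore, for a constant $c_3>0$, the interval $[N/2,3N/4]$ contains at least $m=\lfloor c_3N/\lambda\rfloor$ long excursions with probability at least $1-\nu/2-o(1)$.

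*Conclusion.* Under the condition on the weights in (22), each of these excursions contributes to $\sum w_ix_i^{(2)}$ a term of modulus at least

$$A=\frac{Lb}{N\sqrt{n(N)}}.$$

The sign changes affect neither the weights nor the set of long excursions. By Lemma 2.2, the randomized sum has modulus at most $\nu A\sqrt m/2$ with conditional probability at most $\nu/2+2/\sqrt m$. Since $Nn(N)\le CS_N$, the quantity $A\sqrt m$ is at least a constant multiple of $b\sqrt{\lambda/S_N}$. This proves (22).

For (23), note that (28) gives $\tau_N\le CN/(\nu\lambda)$ with probability at least $1-\nu$ for large $N$. On this event, $t_i\ge\beta/\lambda$ implies $t_i/\tau_N\ge c_4/N$ for a constant $c_4>0$. Hence

$$c_4/2\le\tau_i/\tau_N\le1-c_4/4\quad\text{for }N/2\le i\le3N/4.$$

The denominator in (5) is at most $\tau_N^{\gamma+1}$, and $\sum t_in(i)\le n(N)\tau_N$. So all five choices of weights satisfy the condition in (22) on this event, with $b$ independent of $\lambda$. □

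The following table evaluates (6) and (8) for $\beta=0.8$. The values come from the formulas, not from simulation.

| $\lambda$ | $s$ | $q$ | $\rho$ |
|---|---|---|---|
| 10 | 2.097 | 0.808 | 1.007 |
| 100 | 2.252 | 0.496 | 1.012 |
| 1000 | 2.418 | 0.163 | 1.008 |

Both theorems are asymptotic for a fixed problem, and they count sample points rather than function evaluations. Theorem 4.1 concerns averages of the iterates and does not restrict estimators that use the Hessian. Theorem 3.2 does not cover the parameters of the experiments in [6], which include $\beta=1/2$ and $\epsilon_i=2^{-i}$. With polynomial sample sizes, those tolerances fall under Theorem 4.1. We do not know how far the restrictions on $\beta$ and $\gamma$ can be relaxed, or whether the randomization of the tolerances can be removed.
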